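# The exact large-sample error of quartet-based summary methods for general species trees

Claude

*Autonomous unpublished manuscript*

## Abstract

ASTRAL estimates a species tree by maximising the number of quartets it shares with $N$ gene trees. Chan, Li and Scornavacca found the exponential decay rate of its error probability for four taxa. For $n$ taxa they gave bounds, with a lower bound that multiplies the 4-taxon rate by the product of the four clade sizes around a branch.

We show that for any fixed binary species tree the error probability is asymptotic to $\Psi N^{-1/2}e^{\alpha N}$, and we give formulas for $\alpha$ and $\Psi$. This holds for independent, identically distributed gene trees whenever every topology is possible and the species tree uniquely maximises the expected score. Under the multispecies coalescent, we replace the product of the four clade sizes by an absolute constant times the product of the two smallest, and prove that this order is optimal. If all internal branches have the same length, $\alpha$ is within a factor $100/29$ of the 4-taxon rate for every $n$, and this constant is sharp. As that length tends to 0, we obtain the leading term of $\alpha$ in closed form for every tree shape.

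**Keywords:** species tree, large deviations, sample complexity, multispecies coalescent

**MSC Classification:** 60F10, 60J90, 62E20, 92D15

## 1 Introduction

Different genes sampled from the same species often have different genealogies. A major cause is incomplete lineage sorting, which is usually modelled by the multispecies coalescent (MSC; Kingman, 1982; Rannala & Yang, 2003). Summary methods deal with this conflict by combining many gene trees into one estimate. The exact version of ASTRAL (Mirarab et al., 2014) returns a tree that shares as many quartets as possible with its input. It is statistically consistent under the MSC, and the number of genes it needs depends on how quickly its error probability decays.

Chan, Li, and Scornavacca (2022) studied this decay. For four taxa they proved that $\ln P(\text{error})\sim f(p)N$, where $p$ is the probability of the correct topology and $f$ is an explicit negative function. For $n$ taxa, under a positive correlation assumption, they bounded the growth constant $\alpha=\lim N^{-1}\ln P(\text{error})$ by
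$$\max_x f(p_x)\,|A_x||B_x||C_x||D_x|\ \le\ \alpha\ \le\ f(p_{\min}).\tag{1}$$
Here $A_x,\dots,D_x$ are the clades around an internal branch $x$, $p_x$ is the largest probability of the correct topology among the quartets around $x$, and $p_{\min}$ is the smallest such probability among all quartets. The factor on the left is at least $n-3$ and can reach $n^4/256$. Their simulations placed $\alpha$ closer to the upper bound, at a position that depends on the tree.

Several other works are related. Roch (2013) used large deviations to obtain the same function $f$ for rooted three-taxon trees under the MSC. Shekhar, Roch, and Mirarab (2017) bounded the worst-case sample complexity of ASTRAL, and suggested that dependence between quartets explains the effect of tree shape in their simulations. Tan, Anandkumar, Tong, and Willsky (2011) found the error exponent for learning Markov trees, where the dominant error changes a single edge. Jaffe (2026) applied the theorem of Bahadur and Rao (1960) to the stickiness of Fréchet means in a local model of tree space.

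In this paper, we first find the exact asymptotic error probability for any number of taxa, assuming that all gene tree topologies are possible (Theorem 3). This step combines the Bahadur–Rao method with two combinatorial facts about quartet scores. It expresses $\alpha$ as an extremum over competing trees.

The main work is to analyse that expression under the MSC. We reduce the factor in (1) to its optimal order, for all branch lengths (Theorem 5 and Corollary 9). For equal internal branch lengths, we obtain bounds that do not depend on $n$, and we evaluate $\alpha$ to leading order in the short-branch limit (Theorem 10). None of the proofs uses (1).

## 2 4-taxon species tree

Throughout, the species tree $S$ is binary and has $n\ge4$ taxa. The input consists of $N$ independent copies of a random unrooted binary tree $G$ on all $n$ taxa. By ASTRAL we mean any method that maximises the quartet score over all binary trees and breaks ties uniformly at random.

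**Definition 1** *For a bounded random variable $Z$, let*
$$R(Z)=-\ln\inf_{\theta\ge0}E\,e^{-\theta Z}.$$

Multiplying $Z$ by a positive constant does not change $R(Z)$. We need the following lattice form of the Bahadur–Rao theorem.

**Lemma 1** *Let $Z$ take finitely many integer values, of both signs, with $EZ>0$. Let $\delta$ be the greatest common divisor of the differences of these values, and suppose that every value is a multiple of $\delta$. Let $\theta>0$ minimise $Ee^{-\theta Z}$, and put*
$$\sigma^2=\frac{E[Z^2e^{-\theta Z}]}{E\,e^{-\theta Z}},\qquad \psi(Z)=\frac{\delta\coth(\theta\delta/2)}{2\sigma\sqrt{2\pi}}.$$
*If $Y$ is a sum of $N$ independent copies of $Z$, then*
$$P(Y<0)+\tfrac12P(Y=0)\sim\psi(Z)\,N^{-1/2}e^{-NR(Z)}.$$

*Proof* Under the law $\tilde P$ obtained by tilting with $e^{-\theta Z}$, the summands have mean 0 and variance $\sigma^2$. Also
$$P(Y=-j\delta)=e^{-NR(Z)}e^{-j\theta\delta}\,\tilde P(Y=-j\delta).$$
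By the lattice local limit theorem, $\sqrt N\tilde P(Y=-j\delta)$ is uniformly bounded and tends to $\delta/(\sigma\sqrt{2\pi})$ for each $j$. The result follows by dominated convergence, since $\frac12+\sum_{j\ge1}e^{-j\theta\delta}=\frac12\coth(\theta\delta/2)$. □

Suppose that a quartet has the correct topology with probability $p\in(\frac13,1)$ and each wrong topology with probability $q=(1-p)/2$. Put $r=\sqrt{p/q}$. The function of Chan et al. simplifies to
$$f(p)=\ln\big(q+2\sqrt{pq}\big)=\ln\frac{2r+1}{r^2+2}.\tag{2}$$

**Theorem 2** *For a 4-taxon species tree with these probabilities, as $N\to\infty$,*
$$P(\text{error})\sim\frac{r+1}{r-1}\sqrt{\frac{2r+1}{4\pi rN}}\;e^{f(p)N}.$$

*Proof* For one gene, the score difference $Z$ between $S$ and either wrong tree is $1,-1,0$ with probabilities $p,q,q$. Hence $\delta=1$, $e^\theta=r$, $\sigma^2=2r/(2r+1)$ and $R(Z)=-f(p)$. Theorem 3 below shows that the contributions of the two wrong trees add, so the constant is $2\psi(Z)$. □

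## 3 General species tree

For a binary tree $T\ne S$, let $\mathcal Q_T$ be the set of quartets on which $T$ and $S$ differ, and let $\Delta_T=|\mathcal Q_T|$. The score of $S$ minus the score of $T$, for one gene, is
$$Z_T(G)=\sum_{Q\in\mathcal Q_T}h_Q,\qquad h_Q=\mathbf 1\{G|_Q=S|_Q\}-\mathbf 1\{G|_Q=T|_Q\}.$$
Some split of $T$ is incompatible with some split of $S$. Any such pair divides the taxa into four nonempty cells, and every quartet with one taxon in each cell belongs to $\mathcal Q_T$. Thus $\Delta_T$ is at least the product of the cell sizes, and in particular
$$\Delta_T\ge n-3.\tag{3}$$

**Theorem 3** *Fix $S$ and the distribution of $G$. Suppose that every binary topology has positive probability and that $EZ_T>0$ for all $T\neq S$. Then, as $N\to\infty$,*
$$P(\text{error})\sim\Psi N^{-1/2}e^{\alpha N},\qquad\text{where}\quad\alpha=-\min_{T\ne S}R(Z_T),\quad\Psi=\sum_{T:\,R(Z_T)=-\alpha}\psi(Z_T).$$

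*Proof* We first check that Lemma 1 applies to $Z_T$. We have $Z_T(S)=\Delta_T$ and $Z_T(T)=-\Delta_T$, so both signs occur and $\delta$ divides $2\Delta_T$. By symmetry, each $h_Q$ sums to zero over all $(2n-5)!!$ binary trees, and hence so does $Z_T$. All values of $Z_T$ are congruent modulo $\delta$, so $\delta$ divides $(2n-5)!!\,\Delta_T$. Since $(2n-5)!!$ is odd, $\delta$ divides $\Delta_T$, and therefore every value of $Z_T$.

Next, $Z_T$ is not a positive multiple of $Z_{T'}$ when $T\ne T'$. Indeed, the minimisers of $Z_T$ are the trees that agree with $T$ on $\mathcal Q_T$. If $Z_T$ and $Z_{T'}$ had the same minimisers, then $T$ and $T'$ would agree on $\mathcal Q_T\cup\mathcal Q_{T'}$. They both agree with $S$ on all other quartets, so they would be equal.

Let $Y_T$ be the sum of $Z_T$ over the genes, and let $\theta_T$ be the minimiser in Lemma 1. For $T\ne T'$,
$$P(Y_T\le0,\ Y_{T'}\le0)\le\Big(E\,e^{-(\theta_TZ_T+\theta_{T'}Z_{T'})/2}\Big)^N.$$
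By the Cauchy–Schwarz inequality, the expectation is at most $e^\alpha$. Equality would make $\theta_TZ_T-\theta_{T'}Z_{T'}$ constant. This function sums to zero over all trees, so the constant would be 0, which we have just excluded. The joint event therefore has probability exponentially smaller than $e^{\alpha N}$.

When at most one $Y_T$ is nonpositive, the conditional probability of error is $\sum_T(\mathbf 1\{Y_T<0\}+\frac12\mathbf 1\{Y_T=0\})$. Summing Lemma 1 over $T$ completes the proof. □

One consequence is that, for such distributions, the upper bound in (1) is never attained beyond four taxa.

**Corollary 4** *Under the conditions of Theorem 3, suppose that $n\ge5$, that $p_{\min}>\frac13$, and that the two wrong topologies of each quartet are equally likely. Then $\alpha<f(p_{\min})$.*

*Proof* Take the optimal $\theta$ for a quartet with $p=p_{\min}$. The quantity $pe^{-\theta}+\frac{1-p}2(1+e^\theta)$ decreases in $p$, so Jensen's inequality gives
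$$E\,e^{-\theta Z_T/\Delta_T}\le\frac1{\Delta_T}\sum_{Q\in\mathcal Q_T}E\,e^{-\theta h_Q}\le e^{f(p_{\min})}.$$
By (3), there are distinct $Q,Q'\in\mathcal Q_T$. Moving a taxon of $Q\setminus Q'$ can change $h_Q$ without changing $h_{Q'}$. These functions are thus not identical, and the first inequality is strict. □

## 4 Bounds under the multispecies coalescent

From now on, gene trees follow the MSC with one lineage per species. Internal branch lengths are positive and finite, and are measured in coalescent units. A quartet whose internal path has length $l$ has $p=1-\frac23e^{-l}$ and $q=\frac13e^{-l}$ (Allman, Degnan, & Rhodes, 2011). All topologies have positive probability, so Theorem 3 applies. By (2), $-f(p)\sim\frac34l^2$ as $l\to0$, and $-f(p)\sim l/2$ as $l\to\infty$.

Let $x$ be an internal branch of the unrooted species tree. It has clades $A,B$ at one end and $C,D$ at the other, of sizes $n_A,n_B,n_C,n_D$. If the root does not lie on $x$, we name the clades so that it lies in the direction of $D$. Let $s_1,s_2$ be the two smallest of the four sizes.

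**Theorem 5** *Under the MSC, the following bounds hold for all species trees and all branch lengths.*

*(a) If the root does not lie on $x$, then $\alpha\ge K_xf(p_x)$, where*
$$K_x=\frac{50\,n_An_Bn_Cn_D}{9n_Cn_D+11(n_C+n_D)+19}\le\min\Big\{n_An_Bn_Cn_D,\ \frac{50}9n_An_B\Big\}.$$

*(b) There is an absolute constant $M$ such that $\alpha\ge Ms_1s_2f(p_x)$ for every internal branch $x$, wherever the root lies.*

For the proof, write
$$h(a,b,c,d)=\mathbf 1\{ab|cd\}-\mathbf 1\{ac|bd\},$$
and let $H$ be the average of this quantity over $A\times B\times C\times D$. The nearest-neighbour interchange (NNI) that swaps $B$ and $C$ has $Z_T=n_An_Bn_Cn_DH$. Hence $-\alpha\le R(H)$.

We need two lemmas. Both use sampling consistency: adding lineages does not change the distribution of the genealogy of the original ones.

**Lemma 6** *Let $X$ be the set of taxa in a rooted subtree of the species tree, and suppose that $X$ is contained in one of the four clades.*

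*(a) $R(H)$ does not decrease when all branches of this subtree, including the branch above it, are given length 0.*

*(b) If these lengths are 0 and $X$ is the whole clade, then $R(H)\le|X|\,R(H')$, where $H'$ is defined like $H$ after deleting all but one taxon of $X$.*

*Proof* (a) Condition on the genealogy inside the subtree. Let $w_i$ be the number of taxa descending from the $i$th lineage that leaves it. Add lineages with $w_i=0$ until there are $|X|$ in total. Each quartet in $H$ contains at most one taxon of $X$, so $H=g_0+\sum_iw_ig_i$. Here the joint law of $g_0,g_1,\dots,g_{|X|}$ does not depend on the weights, and is invariant under permutations of the positive indices. Averaging over these permutations, Jensen's inequality gives $Ee^{-\theta H}\ge Ee^{-\theta(g_0+\sum_ig_i)}$. The right side corresponds to zero branch lengths.

(b) Now $H$ is the average of $|X|$ terms of an infinite exchangeable sequence, each distributed as $H'$. By de Finetti's theorem, the terms are independent and identically distributed given some $\sigma$-field $\mathcal F$. Hence
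$$Ee^{-\theta H}=E\Big[E\big(e^{-\theta H'/|X|}\mid\mathcal F\big)^{|X|}\Big]\ge\big(Ee^{-\theta H'/|X|}\big)^{|X|}.\qquad\square$$

By part (a), it suffices to bound $R(H)$ in the following *reduced model*. The lineages of $A\cup B$ enter separately at the bottom of $x$. Above $x$ there is a single population, which the lineages of $C$ enter at time 0 and each $d\in D$ enters at a fixed time $t_d\ge0$. If the root lies on $x$, then $A\cup B$ and $C\cup D$ instead enter at the bottoms of the two parts of $x$.

A *contrast* on a quartet is a function $h$ of its topology whose three values sum to zero. We write $h[uv]$ for its value on the topology that pairs $u$ with $v$.

**Lemma 7** *Consider lineages that enter a single Kingman population at time 0, unless stated otherwise. The coincidences $a=a'$, $c=c'$ and $d=d'$ are allowed.*

*(a) Let $h,h'$ be contrasts on $Q,Q'$, and let $j=|Q\cap Q'|$. Then $E[hh']=0$ if $j\le1$, and otherwise*
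$$E[hh']=\omega_j\sum_{\{u,v\}\subseteq Q\cap Q'}h[uv]\,h'[uv],\qquad(\omega_2,\omega_3,\omega_4)=\Big(\frac3{25},\frac2{15},\frac16\Big).$$

*(b) If $d,d'$ enter at arbitrary nonnegative times, then $E[h(a,b,c,d)\,h(a,b,c',d')]$ is at least its value in (a).*

*(c) If $o$ is an outgroup, entering after all other lineages have coalesced, then $E[h(a,b,c,o)\,h(a',b,c',o)]\ge\frac1{20}$.*

The proof is in Appendix A. We use the lemma by grouping pairs of quartets according to their overlap, as for U-statistics (Hoeffding, 1948). Steel and Penny (1993) give related calculations for distances between random trees.

Fix one term of $H$, and let all lineages enter one population together. The term has variance $\frac23$. It has covariance $\frac4{15}$ with each of the $n-4$ terms that share three of its taxa. It has covariance $\frac3{25}$ with the terms that share exactly $ab$, $cd$, $ac$ or $bd$, and there are $(n_A+n_D-2)(n_B+n_C-2)$ of these. All other covariances vanish. The variance of $H$ in this case is therefore
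$$V(n_A,n_B,n_C,n_D)=\frac{9(n_A+n_D)(n_B+n_C)+2(n_A+n_B+n_C+n_D)+6}{75\,n_An_Bn_Cn_D}.\tag{4}$$

*Proof of Theorem 5(a)* By Lemma 6, we may work in the reduced model with $n_A=n_B=1$. Put $v=V(1,1,n_C,n_D)$, so that $K_x=2/(3v)$. If $n_C=n_D=1$, then $R(H)=-f(p_x)$ and we are done. Otherwise $v\le\frac12(\frac23+\frac4{15})<\frac12$.

Let $l$ be the length of $x$, and put $m=1-e^{-l}$. With probability $m$ the two lineages coalesce in $x$, and then $H=1$. Otherwise $H$ is distributed as a variable $H_0\le1$ with mean 0. Lemma 7(b) gives $EH_0^2\ge v$.

We compare $H_0$ with the mean-zero variable $\xi$ supported on $\{-v,1\}$, by the interpolation argument of Bennett (1962). Let $\pi$ be the quadratic that agrees with $\phi(y)=e^{-\theta y}$ at $1$ and is tangent to it at $-v$. Its leading coefficient is nonnegative because $\phi$ is convex. For each $y\le1$, there is a $\zeta$ with
$$\phi(y)-\pi(y)=\tfrac16\phi'''(\zeta)(y+v)^2(y-1)\ge0.$$
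Since $E\xi^2=v$, we obtain $E\phi(H_0)\ge E\pi(H_0)\ge E\pi(\xi)=E\phi(\xi)$. Thus
$$Ee^{-\theta H}\ge\frac{(1-m)e^{\theta v}+(v+m)e^{-\theta}}{1+v}.$$
Minimising over $\theta$ gives
$$R(H)\le J(l):=\frac{l-v\ln(1+m/v)}{1+v}.$$

It remains to compare $J$ with $F(l)=-f(p_x)$. Both vanish at 0. In terms of the variable $r\ge1$ in (2), we have $e^l=(r^2+2)/3$, and differentiation gives
$$J'(l)=\frac m{v+m},\qquad F'(l)=\frac{(r-1)(r+2)}{r(2r+1)}.$$
Since $v\le\frac12$,
$$vJ'(l)\le\frac m{1+2m}=\frac{r^2-1}{3r^2}\le\frac23F'(l).$$
The last step reduces to $(r+1)(2r+1)\le2r(r+2)$, which holds for $r\ge1$. Integrating gives $J\le K_xF$. □

Part (b) needs a further argument, mainly because the lineages of $D$ enter at different times and are not exchangeable. It is proved in Appendix B.

To see that these bounds are sharp, we let the branches become short. Fix the rooted topology, and give each internal branch $x$ of the unrooted tree length $\lambda_xl$, with $\lambda_x>0$ fixed. The *short-branch limit* is $l\to0$. If the root lies on a pendant branch, the rooted tree has one further internal branch, and we require its length to tend to 0 as well.

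Let $\lambda(Q)$ be the sum of the $\lambda_x$ along the internal path of $S|_Q$. Define
$$\mu_T=\sum_{Q\in\mathcal Q_T}\lambda(Q),\qquad v_T=\sum_{Q,Q'\in\mathcal Q_T}E[h_Qh_{Q'}],$$
where the expectations are those of Lemma 7(a).

**Theorem 8** *Under the MSC, in the short-branch limit,*
$$\alpha\sim-l^2\min_{T\ne S}\frac{\mu_T^2}{2v_T}.$$

*Proof* We have $EZ_T=\sum_Q(1-e^{-l\lambda(Q)})=l\mu_T+O(l^2)$. The probability of any coalescence below the root tends to 0, so $EZ_T^2\to v_T$. This limit is positive because $Z_T(S)\ne0$. Uniformly in $l$,
$$Ee^{-\theta Z_T}=1-\theta EZ_T+\tfrac12\theta^2EZ_T^2+O(\theta^3).$$
For small $l$, this exceeds 1 at $\theta=3l\mu_T/v_T$, so by convexity the minimiser is $O(l)$. Hence $R(Z_T)\sim l^2\mu_T^2/(2v_T)$, and Theorem 3 gives the result. □

**Corollary 9** *For every rooted topology and every internal branch $x$, the branch lengths can be chosen so that $\alpha/f(p_x)$ is arbitrarily close to*
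$$K_x^*=\frac{50\,n_An_Bn_Cn_D}{9\max\{(n_A+n_D)(n_B+n_C),\,(n_A+n_C)(n_B+n_D)\}+2n+6}\ \ge\ s_1s_2.$$
*Thus Theorem 5(b) is optimal up to the value of $M$. In Theorem 5(a), $K_x$ is optimal when $n_A=n_B=1$, and the constant $50/9$ is optimal for each fixed pair $n_A,n_B$.*

*Proof* Take $\lambda_x=1$, and give all other internal branches a large common value $\lambda$. Any $T\ne S$ other than the two NNI neighbours at $x$ lacks another split of $S$, so it has $\mu_T\ge\lambda$. Since $v_T$ does not depend on $\lambda$, one of those two neighbours attains the minimum in Theorem 8 when $\lambda$ is large. Formula (4) and $f(p_x)\sim-\frac34l^2$ then give the limit $K_x^*$.

The denominator of $K_x^*$ is at most $36+8+6=50$ times the product of the two largest sizes, so $K_x^*\ge s_1s_2$. Finally, $K_x^*=K_x$ when $n_A=n_B=1$, and $K^*_x\to\frac{50}9n_An_B$ as $n_C,n_D\to\infty$. □

**Note.** The minimum in Theorem 3 cannot in general be restricted to NNI neighbours, even under the MSC. Take $A=\{u,u'\}$ and $n_B=n_C=n_D=k$. Put $\lambda_x=1$, and $\lambda_y=k^{3/4}$ for all other internal branches $y$. As $k\to\infty$, the two NNI neighbours at $x$ have $\mu_T^2/v_T=1/V(2,k,k,k)\sim25k/3$. Every other NNI neighbour has $\mu_T^2/v_T\ge k^{3/2}$.

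Now form $T$ by moving $u$ alone onto the branch leading to $C$. Then $\mathcal Q_T$ consists of the $k^3$ quartets in $\{u\}\times B\times C\times D$, together with $3k^2$ quartets containing both $u$ and $u'$. So $\mu_T\sim k^3$ and $\sqrt{v_T}=k^3\sqrt{V(1,k,k,k)}+O(k^2)$. This gives $\mu_T^2/v_T\sim25k/6$, which for large $k$ is smaller than the value for every NNI neighbour.

## 5 Sample complexity under the multispecies coalescent

When the internal branches have equal lengths, the minimum in Theorem 8 can be evaluated for every tree shape.

**Theorem 10** *Under the MSC, let $n\ge5$ and let every internal branch of the unrooted species tree have length $l$. Put $p=1-\frac23e^{-l}$.*

*(a) For every $l>0$,*
$$\frac{100}{29}f(p)<\alpha<f(p).$$
*No smaller constant than $100/29$ is valid for all such trees.*

*(b) In the short-branch limit, $\alpha\sim-\kappa(S)\,l^2$, where*
$$\kappa(S)=\begin{cases}\dfrac{15(n-3)}{4(2n-3)}&\text{if some split of $S$ has exactly three taxa on one side},\\[3mm]\dfrac{75(n-4)}{29n-75}&\text{otherwise}.\end{cases}$$

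*Proof* Choose a cherry separated from the root by as many branches as possible, and let $x$ be the branch above it. Its sibling clade $C$ has one or two taxa. As $n\ge5$, the root does not lie on $x$. In the two cases, $K_x$ equals $5n_D/(2n_D+3)$ and $100n_D/(29n_D+41)$ respectively. Both are below $100/29$, so Theorem 5(a) and Corollary 4 give the inequalities in (a).

For (b), we apply Theorem 8 with all $\lambda_x=1$. By Lemma 7(a), each $h_Q$ has variance $\frac23$, and distinct $h_Q$ have covariance at most $\frac4{15}$. Using $\mu_T\ge\Delta_T$ and (3), we get
$$\frac{v_T}{\mu_T^2}\le\frac4{15}+\frac2{5\Delta_T}\le\frac4{15}+\frac2{5(n-3)}=V(1,1,1,n-3).$$
If some split has a side with three taxa, then some branch has clade sizes $1,1,1,n-3$. An NNI at that branch gives equality, which proves the first case.

Otherwise the branch $x$ above has clade sizes $1,1,2,n-4$, and an NNI at $x$ has $v_T/\mu_T^2=V(1,1,2,n-4)$. Appendix C shows that no tree has a larger ratio, which proves the second case.

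Finally, for fully balanced trees with $n=2^j\ge8$, part (b) gives $\alpha/f(p)\to100(n-4)/(29n-75)$ as $l\to0$. This tends to $100/29$ as $n\to\infty$. □

Let $N(\epsilon)$ be the least number of genes beyond which the error probability stays at most $\epsilon$. Taking logarithms in Theorem 3 and solving for $N$ gives the following.

**Corollary 11** *For a fixed species tree under the MSC, as $\epsilon\to0$,*
$$N(\epsilon)=\frac{\ln(1/\epsilon)-\frac12\ln\ln(1/\epsilon)}{|\alpha|}+O(1).$$
*For the trees of Theorem 10, $1/|\alpha|\sim l^{-2}/\kappa(S)$ in the short-branch limit.*

We can now evaluate the three 8-taxon trees simulated by Shekhar et al. (2017) and Chan et al. (2022). The caterpillar and balanced trees are covered by Theorem 10. The double-quartet tree is the balanced tree with a long central branch containing the root. We treat it in Appendix D, letting $l\to0$ first and then letting the central branch grow without bound.

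| Tree | Factor in (1) | Factor in Theorem 5(a) | Limit of $\alpha/f(p)$ |
|---|---|---|---|
| Balanced | 8 | $400/157\approx2.55$ | $400/157$ |
| Caterpillar | 5 | $25/13\approx1.92$ | $25/13$ |
| Double-quartet | 8 | $400/157\approx2.55$ | $24/17\approx1.41$ |

The limiting sample complexities are in the ratio $1:1.32:1.80$. At $l=0.005$ and the moderate error level $\epsilon=0.1$, Shekhar et al. report 48948, 59528 and 93750 genes for ASTRAL-II, a ratio of $1:1.22:1.92$.

## 6 Discussion

The ratio $\alpha/f(p_{\min})$ measures how many independent quartets at the shortest branch one gene tree is worth. Under the MSC, its largest possible value has the order of the product of the two smallest clades around that branch. With equal internal branch lengths it is below $100/29$, however many taxa there are. The values found for the three model trees give a quantitative form to the explanation proposed by Shekhar et al. (2017).

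The results have some limits. The formula in Theorem 3 is a minimum over all competing trees, and we do not give an efficient algorithm for it in general. Its asymptotic equivalence is for a fixed species tree and is not claimed to be uniform in $n$. The constant $M$ produced by our proof is very large, so Theorem 5(a) is the bound to use numerically. Theorem 3 allows gene tree estimation error as long as its hypotheses hold, whereas Sections 4 and 5 assume true gene trees.

## References

Allman, E.S., Degnan, J.H., Rhodes, J.A. (2011). Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.*, 62, 833–862.

Bahadur, R.R., & Rao, R.R. (1960). On deviations of the sample mean. *Ann. Math. Stat.*, 31, 1015–1027.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Am. Stat. Assoc.*, 57, 33–45.

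Chan, Y., Li, Q., Scornavacca, C. (2022). The large-sample asymptotic behaviour of quartet-based summary methods for species tree inference. *J. Math. Biol.*, 85(3). doi:10.1007/s00285-022-01786-4.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.*, 19, 293–325.

Jaffe, A.Q. (2026). Phylogenetic inference and the stickiness of Fréchet means, via precise asymptotics of an embedded random walk. *arXiv:2609.24816*.

Kingman, J.F.C. (1982). On the genealogy of large populations. *J. Appl. Probab.*, 19(A), 27–43.

Mirarab, S., Reaz, R., Bayzid, M.S., Zimmermann, T., Swenson, M.S., Warnow, T. (2014). ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, 30, i541–i548.

Rannala, B., & Yang, Z. (2003). Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics*, 164, 1645–1656.

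Roch, S. (2013). An analytical comparison of coalescent-based multilocus methods: the three-taxon case. *Pac. Symp. Biocomput.*; arXiv:1207.4074.

Shekhar, S., Roch, S., Mirarab, S. (2017). Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 15, 1738–1747.

Steel, M.A., & Penny, D. (1993). Distributions of tree comparison metrics: some new results. *Syst. Biol.*, 42, 126–141.

Tan, V.Y.F., Anandkumar, A., Tong, L., Willsky, A.S. (2011). A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Trans. Inf. Theory*, 57, 1714–1735.

## Appendix A Proof of Lemma 7

A contrast has mean zero if its four lineages are distinct and at least three are already present, since those three are exchangeable. We condition on the time of the first coalescence among the lineages of $Q\cup Q'$. The merging pair is uniform among the pairs then present, and there are three cases.

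- If the pair $\{u,v\}$ lies in $Q\cap Q'$, the product $hh'$ equals $h[uv]h'[uv]$.
- If the pair lies in exactly one of $Q,Q'$, one contrast is determined and the other has mean zero. The contribution is 0.
- Otherwise it is a *cross pair*. Its two lineages are identified, and the overlap grows by one.

Write $\Sigma$ for the sum in part (a).

(a) If $j\le1$, permuting three lineages of $Q\setminus Q'$ leaves $h'$ unchanged and averages $h$ to zero. If $j=4$, each topology has probability $\frac13$ and is counted twice in $\Sigma$, so $\omega_4=\frac16$.

If $j=3$, there are ten pairs. The three common pairs contribute $\Sigma$ in total, and the single cross pair contributes $\Sigma/3$. Hence $\omega_3=\frac1{10}\cdot\frac43=\frac2{15}$.

If $j=2$, write $Q=\{u,v,y,z\}$ and $Q'=\{u,v,y',z'\}$. Of the fifteen pairs, the common pair contributes $\Sigma$. The four cross pairs together contribute
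$$\omega_3\Big(4\Sigma+\sum_{t\in\{u,v\}}(h[ty]+h[tz])(h'[ty']+h'[tz'])\Big)=6\omega_3\Sigma,$$
because the values of a contrast sum to zero. So $\omega_2=\frac1{15}(1+\frac45)=\frac3{25}$.

(b) First suppose that two quartets share exactly three lineages, all present. The conditional expectation of $hh'$ is $\Sigma/3$, $\Sigma/6$ or $2\Sigma/15$, according to whether three, four or five lineages are present at the first coalescence. Thus
$$E[hh']\ge\tfrac2{15}\Sigma\quad\text{whenever }\Sigma\ge0.\tag{5}$$
This settles the case $c=c'$, $d\ne d'$. If $c=c'$ and $d=d'$, the value is $\frac23$.

If $c\ne c'$ and $d=d'$, the conditional expectation is $\frac4{15}$ when $d$ is present. When $d$ is absent, it is $\frac16(1+\frac23)=\frac5{18}>\frac4{15}$.

Finally, let $c\ne c'$ and $d\ne d'$. If both $d,d'$ are present, the conditional expectation is $\frac3{25}$. Otherwise there are at most ten pairs. The pair $ab$ contributes 1, and $cc'$ contributes at least $\frac4{15}$ by (5). A further cross pair $c'd$ or $cd'$ leads to $\Sigma=1$, so its contribution is positive by (5). The conditional expectation is at least $\frac{19}{150}>\frac3{25}$.

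(c) If $Q\cap Q'=\{u,v,o\}$, the first coalescence is among four lineages, and
$$E[hh']=\tfrac16\big(h[uv]h'[uv]+\tfrac13\Sigma\big).\tag{6}$$
For the contrasts in (c), this equals $\frac5{18}$ when only $a,a'$ are identified, and $\frac19$ when only $c,c'$ are. It equals $\frac1{18}$ when only $a,c'$ or only $a',c$ are identified. If $a\ne a'$ and $c\ne c'$, these are the four cross pairs among ten pairs, and the expectation is $\frac1{10}(\frac5{18}+\frac19+\frac2{18})=\frac1{20}$. If $a=a'$ and $c=c'$, it is $\frac23$. □

## Appendix B Proof of Theorem 5(b)

We work in the reduced model. Let $l$ be the length of $x$, and put $F(l)=-f(p_x)$.

After exchanging the names $A$ and $B$ if necessary, one of the two smallest clades is $B$ or $C$, and the other is $A$ or $D$. By Lemma 6(b), we reduce the first to one taxon at the cost of a factor equal to its size. If the second is $A$, we reduce it in the same way. It remains to prove
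$$R(H)\le MsF(l)\tag{7}$$
when $B$ or $C$ is a singleton, in two cases: (I) $n_A=1$ and $s=1$; (II) $s=n_D$.

**A moment bound.** In case (II), give each $d\in D$ a twin $d^*$ that enters at the same place. Let $H_d$ be the average of $h(a,b,c,d)$ over $A\times B\times C$, and put
$$U=\frac1s\sum_d\frac{H_d+H_{d^*}}2,\qquad\beta_d=\frac{H_d-H_{d^*}}2,\qquad W=\frac1s\sum_d\beta_d^2.$$
Keeping one twin from each pair at random shows that $H$ has the law of $U+s^{-1}\sum_d\xi_d\beta_d$, where the $\xi_d$ are independent uniform signs. We use this version of $H$. In case (I), put $U=H$ and $W=0$.

Let $\mathcal E$ be an event determined by the genealogy of all lineages, including twins. Put
$$m=E(U\mid\mathcal E),\qquad\Gamma=E(U^2+W\mid\mathcal E).$$
For $|y|\le1$, we have $\cosh y\ge e^{y^2/3}$ and $e^y\ge1+y+y^2/3$. For $0\le\theta\le1$, we average over the signs and apply Jensen's inequality to obtain
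$$E(e^{-s\theta H}\mid\mathcal E)\ge\Big[E\big(e^{-\theta U+\theta^2W/3}\mid\mathcal E\big)\Big]^s\ge\Big(1-\theta m+\frac{\theta^2\Gamma}9\Big)^s.\tag{8}$$
The last step also uses $e^{-\theta U+\theta^2W/3}\ge e^{-\theta U}+\theta^2W/(3e)$.

**The model with $l=0$.** Let $\Gamma_0$ be the value of $E(U^2+W)$ when $x$ is given length 0. If the root lies on $x$, this model has all $t_d=0$. We claim that
$$\Gamma_0\ge\gamma:=\tfrac3{50}\cdot320^{-10/3}.\tag{9}$$
The clades $B$ and $C$ now enter together, and exchanging their roles only changes the sign of $h$. So we may assume that $B=\{b\}$. In case (I), Lemma 7(b) gives $\Gamma_0\ge\frac3{25}$.

In case (II), put $\tau=s^{-1}\sum_de^{-3t_d}$ and add an outgroup $o$. Lemma 7(c) gives $EH_o^2\ge\frac1{20}$. If two of $a,b,c$ coalesce before time $t_d$, then $h(a,b,c,d)=h(a,b,c,d^*)=h(a,b,c,o)$. By convexity, $E(U-H_o)^2\le4\tau$. If $\tau\le\frac1{320}$, the triangle inequality gives $EU^2\ge\frac1{80}$, and (9) follows.

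For larger $\tau$, we bound $EW$. Write $h(\cdot)=h(a,b,c,\cdot)$ and $h'(\cdot)=h(a',b,c',\cdot)$. Then $4\beta_d^2$ is the average over $a,a',c,c'$ of
$$\big(h(d)-h(d^*)\big)\big(h'(d)-h'(d^*)\big).$$
Condition on the genealogy up to time $t_d$. The product vanishes if a coalescence has occurred within $\{a,b,c\}$ or within $\{a',b,c'\}$. Otherwise its conditional mean is $2\chi$, where
$$\chi=E[h(d)h'(d)]-E[h(d)h'(d^*)]$$
is computed from Lemma 7(a) for the ancestral lineages. Both contrasts equal $-1$ on the topology pairing $b$ with $d$, and their other values are 0 and 1. There are three possibilities.

- The ancestral triples share only $b$. Then $\chi=\frac3{25}$.
- They share $b$ and one other lineage $e$. Then $\chi\ge\frac2{15}(1+h[be]h'[be])-\frac3{25}h[be]h'[be]\ge\frac2{15}$.
- They share all three lineages. Then $\chi=(\frac13-\frac2{15})\Sigma\ge\frac15$, where $\Sigma\ge1$ is the sum of $hh'$ over the three topologies.

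With probability at least $e^{-10t_d}$, no two of the lineages $a,a',b,c,c'$ merge before time $t_d$. Hence $E\beta_d^2\ge\frac3{50}e^{-10t_d}$. Jensen's inequality gives $EW\ge\frac3{50}\tau^{10/3}$, which proves (9) when $\tau>\frac1{320}$.

**Positive $l$.** Put $\eta=\gamma/224$. Suppose that $\mathcal E$ depends only on the history within $x$. Suppose also that, given $\mathcal E$, any two specified lineages coalesce within $x$ with probability at most $\eta$.

A term of $U$ equals 1 if $a,b$ or $c,d$ coalesce within $x$, and otherwise has conditional mean 0. Thus $0\le m\le2\eta\le\gamma/18$.

Next, $U^2+W$ is a linear combination of products of two contrasts, with absolute coefficients summing to at most 2. Each product involves at most eight lineages, and so at most 28 pairs. Given that none of these pairs coalesces within $x$, the product has the same distribution as for $l=0$. Therefore $|\Gamma-\Gamma_0|\le2\cdot2\cdot28\eta=\gamma/2$, and $\Gamma\ge\gamma/2$.

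The left side of (8) is convex in $\theta$, equals 1 at $\theta=0$, and is at least 1 at $\theta=1$. Its infimum over $\theta\ge0$ is thus attained in $[0,1]$, where it is at least $(1-9m^2/(2\gamma))^s$. Since $-\ln(1-y)\le2y$ for $0\le y\le\frac12$, we obtain
$$R(H)\le-\ln P(\mathcal E)+9sm^2/\gamma.\tag{10}$$

If $l\le\eta$, take $\mathcal E$ to be the sure event. Then $m=1-e^{-l}\le l$, and $R(H)\le9sl^2/\gamma$.

If $l>\eta$, put $k=\lceil2/\eta\rceil$. Let $\mathcal E$ be the event that no coalescence occurs within $x$ while the population concerned has at most $k$ lineages. The coalescence rate in those states is at most $\binom k2$, so $P(\mathcal E)\ge e^{-\binom k2l}$. This also holds when $x$ has two parts.

The event $\mathcal E$ depends only on the lineage counts, so the merging pairs remain uniform under the conditioning. Two specified lineages therefore coalesce within $x$ with conditional probability at most $\sum_{i>k}\binom i2^{-1}=2/k\le\eta$. By (10),
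$$R(H)\le\binom k2l+s\le\Big(\binom k2+\frac1\eta\Big)sl.$$

Finally, $F(l)/l^2$ is bounded below by a positive constant on $(0,\eta]$, and so is $F(l)/l$ on $[\eta,\infty)$. As $\gamma$, $\eta$ and $k$ are absolute constants, (7) follows. □

## Appendix C Completion of the proof of Theorem 10

Assume that no split of $S$ has a side with three taxa. Put $k=n-4$ and $V_*=V(1,1,2,k)$, so that
$$75V_*=9+\frac{11k+41}{2k}.$$
Fix $T\ne S$, and write $\Delta=\Delta_T$ and $\mu=\mu_T$. We must show that $v_T\le V_*\mu^2$.

We first show that $\Delta\ge2k$. This is immediate if some incompatible pair of splits has two cells of size at least 2. Otherwise every incompatible pair has cell sizes $1,1,1,n-3$, so both of its splits cut off cherries. In that case $T$ has a cherry $\{a,c\}$ that is not a cherry of $S$.

Each internal branch on the path from $a$ to $c$ in $S$ is incompatible with $\{a,c\}$, and so cuts off a cherry. If there were only one such branch, cutting off $\{a,b\}$ say, then $\{a,b,c\}$ would be a side of a split of $S$. Hence there are two, cutting off $\{a,b\}$ and $\{c,c'\}$. All quartets containing $\{a,b,c\}$ or $\{a,c,c'\}$ then belong to $\mathcal Q_T$, and $\Delta\ge2n-7>2k$.

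For $Q\in\mathcal Q_T$, let $\rho_Q=\sum_{Q'\in\mathcal Q_T}E[h_Qh_{Q'}]$. It suffices to prove
$$\rho_Q\le V_*\lambda(Q)\mu,\tag{11}$$
since summing over $Q$ then gives the result. If $\lambda(Q)\ge2$, then
$$\rho_Q\le\frac25+\frac{4\Delta}{15}\le\Big(\frac1{5k}+\frac4{15}\Big)\Delta\le2V_*\mu.$$

Now suppose that $\lambda(Q)=1$. Write $S|_Q=ab|cd$ and $T|_Q=ac|bd$. Quartets sharing at most two taxa with $Q$ have covariance at most $9/75$ with it. Thus
$$75\rho_Q\le9\Delta+41+\sum_{e\notin Q}X_e,$$
where $X_e$ is the sum of $75E[h_Qh_{Q'}]-9$ over those $Q'\in\mathcal Q_T$ obtained by replacing one taxon of $Q$ with $e$.

Since $\lambda(Q)=1$, the taxon $e$ attaches to a pendant branch of $S|_Q$. The double transpositions of $Q$ preserve both topologies and act transitively on $Q$. We may therefore assume that this is the branch of $d$.

The table lists the sum $\Sigma$ of Lemma 7(a) for each position of $e$ on $T|_Q$. A dash means that $Q'\notin\mathcal Q_T$. Each numerical entry contributes $10\Sigma-9$ to $X_e$.

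| Position of $e$ in $T$ | Replace $a$ | Replace $b$ | Replace $c$ | Replace $d$ | $X_e$ |
|---|---|---|---|---|---|
| Branch of $a$ | $1$ | $-2$ | $2$ | $1$ | $-16$ |
| Branch of $b$ | $-1$ | – | $1$ | $2$ | $-7$ |
| Branch of $c$ | $1$ | $-1$ | $2$ | – | $-7$ |
| Branch of $d$ | – | – | – | $2$ | $11$ |
| Internal branch | $1$ | – | $2$ | $2$ | $23$ |

Let $z$ be the number of taxa $e$ in the last row. For each of them, the quartet $\{a,b,d,e\}$ belongs to $\mathcal Q_T$ and has an internal path of at least two branches in $S$. These quartets are distinct, so $\mu\ge\Delta+z$. Using $\Delta\ge2k$ and $75V_*>12$, we conclude that
$$75\rho_Q\le9\Delta+41+11k+12z\le75V_*(\Delta+z)\le75V_*\mu.$$
This proves (11). □

## Appendix D The double-quartet tree

Let the two branches at the root have length $L$, and let the other four internal branches have length $l$. If $T$ lacks the central split, then $EZ_T\ge1-e^{-2L}$. Since $Z_T$ is bounded, $R(Z_T)$ stays bounded away from 0 as $l\to0$.

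For the other trees, the proof of Theorem 8 gives $R(Z_T)\sim l^2\mu_T^2/(2v_T(L))$, where $v_T(L)$ is the variance of $Z_T$ at $l=0$. As $L\to\infty$, the two sides become independent rooted Kingman trees, each serving as an outgroup for the other.

In this limit, $Z_T$ is the sum of two parts. The first is four times a sum of $j$ contrasts on rooted triples, and contributes $4j$ to $\mu_T$. The second consists of $i\le2$ quartets lying entirely on one side, and contributes $2i$. Appendix C gives $4j+i=\Delta_T\ge8$, so $j\ge2$.

By (6), distinct triples on the same side have covariance at most $\frac5{18}$. Triples on opposite sides are independent. The first part therefore has variance at most
$$(4j)^2\Big(\frac5{18}+\frac7{18j}\Big)\le\frac{17}{36}(4j)^2.$$
The second part has variance at most $\frac23i^2\le\frac{17}{36}(2i)^2$. The triangle inequality gives $v_T(\infty)\le\frac{17}{36}\mu_T^2$.

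An NNI at a short branch has $j=2$, $i=0$ and covariance $\frac5{18}$, so it attains equality. Hence $\lim_{L\to\infty}\lim_{l\to0}\alpha/l^2=-\frac{18}{17}$, and the limiting value of $\alpha/f(p)$ is $\frac{24}{17}$. □
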